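\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\OP}{O_{\mathbf{P}}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\trdeg}{trdeg}

\title{One eigenvector is enough in sparse directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much information one eigenvector of the adjacency matrix carries about a directed stochastic block model with bounded mean degree. Take any simple eigenvalue above the spectral threshold, and forget which node each entry of its eigenvector belongs to. We prove that the eigenvalue and the limiting histogram of these entries determine the number of blocks, their sizes and the whole connectivity matrix, including the part of its spectrum that is hidden in the bulk. The only loss is the merging of blocks that colour refinement cannot tell apart, and in a generic model nothing is merged. The parameters can be read from the histogram at the optimal rate $n^{-1/2}$. We also give a necessary and sufficient condition for a spectral embedding to distinguish two blocks, which answers a question of Coste and Stephan. The proofs combine a cofactor expansion of the eigenvector with transcendence theorems of Borel and Ax.
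\end{abstract}

\section{Introduction}

Spectral clustering is built on a simple count. A model with $r$ blocks has up to $r$ nontrivial eigenvectors, and each eigenvector of the observed network estimates one of them \citep{vL}. When the mean degree is bounded, only the eigenvalues above a threshold leave the bulk of the spectrum, and the other directions are considered lost. The entries of a surviving eigenvector scatter around their block means, and this scatter is treated as noise.

This paper shows that the scatter contains the lost directions: \emph{the histogram of a single informative eigenvector determines the block model}, up to one explicit and unavoidable identification. For example, from an anonymous sample of eigenvector centrality scores, without seeing any edge, one can consistently estimate all $r^2$ connection rates of a generic supercritical model.

\paragraph{How many eigenvectors? Overview and related work}

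\citet{CS} studied the eigenvectors of the raw adjacency matrix of sparse directed networks, using the trace method of \citet{BLM} and \citet{BCN}. They showed that on each block the entries of an informative eigenvector follow, asymptotically, the law of a martingale limit of a branching process; see \citet{NM} for the physics counterpart. They asked how many eigenvectors are needed to recover the blocks, and proposed as a heuristic that partial recovery is possible once the informative eigenvectors of the \emph{expected} matrix separate the blocks. They also observed that Gaussian mixtures cluster the embedding better than $k$-means. When the degrees grow, Gaussian limit theorems for spectral embeddings are available \citep{RCTP}. At bounded degree the limits are not Gaussian, and to our knowledge it was not known when two of them coincide, or what they reveal about the model.

Existing estimators of the parameters use the edges of the graph. \citet{BCL} count subgraphs and obtain the rate $n^{-1/2}$. They assume that a Jacobian has full rank and that certain iterated degree vectors are linearly independent, which fails when all blocks have the same mean degree. In that harder case, \citet{MNS} count cycles to estimate the two-block model above the Kesten--Stigum threshold, and \citet{ALS} estimate the projection of a graphon on its eigenvalues above the threshold.

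Our answer is expressed through equitable partitions, which describe fractional isomorphism of graphs and graphons \citep{RSU,GR}. The closest result we know is that of \citet{HHL}: the law of the \emph{whole branching tree} of a graphon determines its fractional isomorphism class. For block models, we show that the tree can be replaced by a single number, its martingale limit.

On the random matrix side, we start from the characteristic polynomial method of \citet{BCG}. It was adapted to sparse digraphs by \citet{Coste} and to variance profiles by \citet{HL}. Coste asked whether it can be refined to reach eigenvectors, and Appendix~\ref{app:conv} gives such a refinement. Recent results on the eigenvalues of random digraphs include \citet{HP} and \citet{CZ}.

\begin{definition}\label{def:model}
Let $p$ be a positive probability vector on $[r]$ and $F$ a nonnegative irreducible $r\times r$ matrix, both fixed. Let $\sigma:[n]\to[r]$ have blocks of sizes $n_a=np_a+O(\sqrt n)$. The adjacency matrix $A$ has independent Bernoulli entries with means $Q_{xy}=F_{\sigma(x)\sigma(y)}/n$. We set $M=F\diag(p)$ and write $\rho$ for its spectral radius. An eigenvalue $\nu\in\C$ of $M$ is \textbf{informative} if it is algebraically simple and $|\nu|^2>\rho$.
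\end{definition}

Thus $M_{ab}$ is the limiting mean number of edges from a node of block $a$ into block $b$. Independent random labels are covered by conditioning. Models with different sending and receiving clusters are covered by taking pairs of clusters as blocks.

\paragraph{Contributions.}
We prove a Histogram Theorem. It states that the histogram of an informative eigenvector converges at rate $n^{-1/2}$, that its limit is a complete invariant of an explicit quotient of the model, and that the inverse map is stable at every such quotient. No genericity is assumed. We then characterize the pairs of blocks that a spectral embedding distinguishes. The condition proposed by Coste and Stephan is sufficient but not necessary. Finally, we give an estimator that uses one eigenvector and attains the optimal rate. It partially recovers every block of the quotient by applying polynomials to the entries.

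\paragraph{Notations.}
Vectors are seen as functions. Products, powers and exponentials of vectors are entrywise, and $|\cdot|$ is the Euclidean norm. We write $Y_n=\OP(\varepsilon_n)$ when $Y_n/\varepsilon_n$ is tight. For $B\subset[r]$ we set $M_{aB}=\sum_{b\in B}M_{ab}$. The constants $c,C$ do not depend on $n$.

\section{The Histogram Theorem}\label{sec:main}

A \emph{marked model} is a quadruple $\theta=(p,M,\nu,f)$, where $p,M$ are as in Definition~\ref{def:model} and
\[
Mf=\nu f,\qquad f\neq0,\qquad |\nu|^2>\rho .
\]
Since $|\nu|\leqslant\rho$, this forces $\rho>1$ and $|\nu|>1$. Let $\mathcal T_a$ be the Galton--Watson tree whose root has type $a$, and in which a node of type $b$ has independent $\mathrm{Poi}(M_{bc})$ numbers of children of each type $c$. The martingale limit of \citet{KS} is
\begin{equation}\label{eq:Z}
Z_a=\lim_{j\to\infty}\ \nu^{-j}\sum_{v\text{ at depth }j\text{ in }\mathcal T_a}f(\mathrm{type}(v)).
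\end{equation}
The \emph{histogram} of $\theta$ and its moments are
\[
H_\theta=\sum_a p_a\Law(Z_a),\qquad m_k(\theta)=\int y^k\,dH_\theta(y).
\]
Splitting a block into two identical halves does not change $H_\theta$. The next definition describes all the ambiguities of this kind.

\begin{definition}
A partition of $[r]$ is \textbf{equitable} for $M$ if, for every cell $B$, the number $M_{aB}$ depends only on the cell of $a$. We write $\mathcal P(M,f)$ for the coarsest equitable partition such that $f$ is constant on each cell. The \textbf{quotient} $\bar\theta=(\bar p,\bar M,\nu,\bar f)$ has these cells as blocks, with
\[
\bar p_B=\sum_{a\in B}p_a,\qquad \bar M_{BC}=M_{aC},\qquad \bar f(B)=f(a)\qquad(a\in B).
\]
We say that $\theta$ is \textbf{reduced} if every cell is a singleton.
\end{definition}

The partition $\mathcal P(M,f)$ is computed by colour refinement. One starts from the level sets of $f$, and repeatedly separates $a$ from $a'$ when $M_{aB}\ne M_{a'B}$ for a current cell $B$. The connectivity matrix $\bar F=\bar M\diag(\bar p)^{-1}$ of the quotient consists of the weighted averages of $F$ over pairs of cells.

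A model is reduced whenever the entries of $f$ are distinct. Moreover, for $M$ outside a finite union of proper linear subspaces, the only equitable partition is the partition into singletons. Such a model is reduced for every choice of $f$.

\begin{theorem}[Histogram Theorem]\label{thm:main}\leavevmode
\begin{enumerate}
\item \textbf{Convergence.} Let $\nu$ be informative, and scale $f$ so that $\int|y|^2dH_\theta=1$. With probability tending to $1$, the matrix $A$ has exactly one eigenvalue $\lambda$ in a small fixed neighbourhood of $\nu$, and $\lambda=\nu+\OP(n^{-1/2})$. It has a right eigenvector $u$ with $|u|^2=n$ such that, for all $j,k\geqslant0$,
\[
\frac1n\sum_{x}u(x)^j\,\overline{u(x)}^{\,k}=\int y^j\bar y^k\,dH_\theta(y)+\OP(n^{-1/2}).
\]
The empirical law of the entries of $u$ converges weakly in probability to $H_\theta$.

\item \textbf{Identification.} Two marked models with the same eigenvalue have the same histogram if and only if their quotients are equal up to relabelling. In general, $H_\theta=H_{\theta'}$ forces $\nu'/\nu$ to be a root of unity. In particular, among models marked with their Perron eigenvalue, the histogram alone determines the quotient.

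\item \textbf{Stability.} For every $R$ there is an integer $N=N(R)$ with the following properties, among marked models with at most $R$ blocks. Part 2 remains true when $H_\theta$ is replaced by $\bm(\theta)=(m_1(\theta),\dots,m_N(\theta))$. Moreover, for every reduced $\theta$ there is $c>0$ such that
\begin{equation}\label{eq:lip}
|\bm(\theta')-\bm(\theta)|\geqslant c\,|\theta'-\theta|
\end{equation}
for all marked models $\theta'$ that have the same number of blocks and are close enough to $\theta$.
\end{enumerate}
\end{theorem}

Here is the mechanism. An entry of $u$ is $1/\lambda$ times the sum of the entries at its out-neighbours, whose numbers in the various blocks are nearly Poisson. Accordingly, the functions $g_a(t)=\log\E\,e^{tZ_a}$ solve
\begin{equation}\label{eq:func}
g(\nu t)=M\big(e^{g(t)}-1\big).
\end{equation}
At first order in $t$ this is $Mf=\nu f$, which tests $M$ on one vector. Higher orders test it on other vectors. Borel's theorem on exponentials of entire functions shows that these vectors span all functions on the quotient. For stability we iterate \eqref{eq:func}, which builds a tower of exponentials. A nonzero perturbation of $\theta$ that is invisible to first order would create an algebraic relation at every level of the tower, and Ax's theorem does not allow that many.

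\begin{remark}[Comments on the hypotheses]
The matrix $M$ may have zero entries and need not be diagonalizable, and $\nu$ may be complex. Nothing is assumed about the size of the other non-Perron eigenvalues.

The root of unity in part 2 cannot be removed. Two equal blocks with inner rate $\alpha$ and outer rate $\beta$ give the same histogram for $f=(1,-1)$ when $\alpha$ and $\beta$ are exchanged, while $\nu$ changes sign.

If all blocks have the same mean out-degree, the quotient for the Perron vector has a single cell. One must then use another informative eigenvector, as in Section~\ref{sec:example}.
\end{remark}

The three parts are proved in Appendices~\ref{app:conv}, \ref{app:ident} and~\ref{app:stab} respectively.

\section{Spectral embeddings and the blocks they distinguish}

\subsection{The exact criterion}

Let $\mathbf f=(f_1,\dots,f_k)$ be a nonempty family of eigenvectors of $M$ with informative eigenvalues. Let $\mathbf Z_a\in\C^k$ collect the limits \eqref{eq:Z}, all computed on the same tree. The partition $\mathcal P(M,\mathbf f)$ is defined as before.

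Left eigenvectors of $A$ are right eigenvectors of the reversed graph, whose mean matrix $M^-=F^{\top}\diag(p)$ has the same eigenvalues as $M$. A family $\mathbf f^-$ of its informative eigenvectors gives limits $\mathbf Z^-_a$. The embedding $\mathcal X(x)$ lists the entries at $x$ of the corresponding right and left eigenvectors of $A$.

\begin{theorem}\label{thm:embed}
For a suitable scaling of the eigenvectors, the empirical law of $\mathcal X(x)$ over block $a$ converges weakly in probability to $\Law(\mathbf Z_a)\otimes\Law(\mathbf Z_a^-)$. Each mixed moment converges with error $\OP(n^{-1/2})$. For two blocks $a,b$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\mathbf Z_a$ and $\mathbf Z_b$ have the same law.
\item[(ii)] $a$ and $b$ lie in the same cell of $\mathcal P(M,\mathbf f)$.
\item[(iii)] $\mathcal T_a$ and $\mathcal T_b$ have the same law once every type $c$ is replaced by $\mathbf f(c)$.
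\end{enumerate}
The laws attached to the different cells are linearly independent.
\end{theorem}

Hence the embedding confuses $a$ with $b$ exactly when they share a cell in both $\mathcal P(M,\mathbf f)$ and $\mathcal P(M^-,\mathbf f^-)$. The heuristic of \citet{CS} corresponds to the partition from which colour refinement starts. By (iii), a single entry distinguishes every pair of blocks that could be distinguished from the entire forward neighbourhood, even with the true value of $f$ written on each node.

\subsection{Four blocks: explicit computations}\label{sec:example}

Take four blocks of equal size and
\[
M=\begin{pmatrix}7&1&5&3\\1&7&5&3\\5&5&2&4\\3&3&4&6\end{pmatrix}.
\]
All mean in-degrees and out-degrees equal $16$, so the neighbourhood of a node carries no information about its block in the limit. The eigenvalues are $16$, $6$ and $\pm\sqrt8$, and the threshold is $\sqrt\rho=4$. The informative eigenvectors are the constant vector and $f=(1,-1,0,0)$. Neither separates blocks $3$ and $4$, which differ only along the two eigenvectors below the threshold.

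However, $M_{31}\neq M_{41}$, so the model marked with $f$ is reduced. The second eigenvector of $A$ therefore distinguishes all four blocks. Together with $\lambda$, its histogram determines $M$, and in particular the eigenvalues $\pm\sqrt8$. Here the second moments already show the difference: they form the vector $(I-M/36)^{-1}f^2$, which gives $\E Z_3^2/\E Z_4^2=81/61$.

\subsection{Comparison with local algorithms}

A right eigenvector only looks forward along the edges. Reversing a few edges removes this restriction.

\begin{corollary}\label{cor:local}
Assume $\rho>1$. Independently for each pair of nodes, exchange $A_{xy}$ and $A_{yx}$ with probability $\varepsilon$, where $\varepsilon>0$ is fixed and small enough. Suppose that the neighbourhoods of some fixed radius in the original graph, explored in both directions, have different limit laws on blocks $a$ and $b$. Then the entries of the Perron vector of the modified graph have different limit laws on $a$ and $b$.
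\end{corollary}

In this sense one centrality score distinguishes every pair of blocks that a bounded-radius algorithm can distinguish. This concerns which pairs are distinguished, and not the accuracy with which this is done.

\section{Estimation and clustering from one eigenvector}

\subsection{Algorithm and guarantees}

Fix an upper bound $R$ on the number of blocks, and let $N=N(R)$ be the integer of Lemma~\ref{lem:finite}, which is the one used in Theorem~\ref{thm:main}. The reduced marked models with at most $R$ blocks form a finite disjoint union of locally closed subsets of Euclidean spaces. We exhaust this set by compact sets $\mathcal K_1\subset\mathcal K_2\subset\cdots$, each invariant under relabelling and under $f\mapsto\omega f$ for $|\omega|=1$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE \textbf{Data}: an eigenvalue $\lambda$ and $n'$ entries $y_1,\dots,y_{n'}$ of its eigenvector.
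\STATE Rescale so that $\sum_i|y_i|^2=n'$, and compute $\hat\bm=\big(\frac1{n'}\sum_iy_i^k\big)_{1\leqslant k\leqslant N}$.
\STATE Find the first $j\leqslant n'$ for which the minimum over $\theta\in\mathcal K_j$ of $|\bm(\theta)-\hat\bm|+|\nu-\lambda|$ is at most $(n')^{-1/4}$. Let $\hat\theta$ be a minimizer.
\STATE For each block $B$ of $\hat\theta$, find the polynomial $P_B$ of degree at most $N$, with coefficient vector of least norm, such that $\E_{\hat\theta}P_B(Z_C)=\mathbf 1_{B=C}$ for all blocks $C$.
\RETURN $\hat p$, $\hat F=\hat M\diag(\hat p)^{-1}$, and the scores $s_B(i)=P_B(y_i)$.
\end{algorithmic}
\caption{Fitting a block model to one eigenvector. If a step has no solution, the output is arbitrary.}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:est}
Let $\nu$ be informative, and assume that $\bar\theta$ has at most $R$ blocks. Run Algorithm~\ref{alg} on $\lambda$ and on the entries of an arbitrarily scaled eigenvector at $n'\leqslant n$ nodes, drawn uniformly without replacement, with $n'\to\infty$. With probability tending to $1$ it finds the number of blocks of $\bar\theta$, and up to relabelling,
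\[
|\hat p-\bar p|+|\hat F-\bar F|=\OP\big((n')^{-1/2}\big).
\]
When $n'=n$, the scores satisfy $|s_B|^2\leqslant Cn$ with probability tending to $1$, and
\begin{equation}\label{eq:scores}
\frac1{n_a}\sum_{\sigma(x)=a}s_B(x)=\mathbf 1_{a\in B}+\OP(n^{-1/2}).
\end{equation}
For the Perron vector the same holds without the input $\lambda$, if the search is restricted to models with $\nu=\rho$.
\end{theorem}

The rate $n^{-1/2}$ cannot be improved even when the graph and all labels are observed, because the models $F$ and $(1+n^{-1/2})F$ are contiguous.

By \eqref{eq:scores}, if $\psi$ is any eigenvector of $\bar M$, then $\sum_B\psi(B)s_B$ has a non-vanishing overlap with the lift of $\psi$ to the nodes. So the eigenvectors of the quotient that fall in the bulk are partially recovered by entrywise polynomials of one that does not. To obtain a set of nodes, clip the real part of $s_B$ to $[-K,K]$ for a large constant $K$, and keep each node with probability $1/2+s/(2K)$, where $s$ is its clipped score. The proportion kept in $B$ exceeds the proportion kept in any other cell by at least $1/(4K)$, with probability tending to $1$.

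\subsection{What Gaussian mixtures retain}

Let $M=sM_0$ with $M_0$ positive, and let $\nu=s\nu_0$ with $\nu_0\neq0$ and $f$ real and fixed. By \eqref{eq:cum} below, the $k$-th cumulant of $Z_a$ is $O(s^{1-k})$ as $s\to\infty$, and
\[
\sqrt s\,\big(Z_a-f(a)\big)\ \xrightarrow{\ d\ }\ \mathcal N\big(0,\nu_0^{-2}(M_0f^2)(a)\big).
\]
Along such rays, this is the Gaussian limit conjectured by \citet{CS}. A Gaussian mixture with free variances thus sees $M_0f^2$ in addition to $f$.

In general, no fixed number of moments suffices. Start from a positive $M$ with more than $k$ blocks and a real informative $f$ with distinct entries. Split one block into two halves. Perturb the row of one half by a small nonzero vector, indexed by the original blocks, that is orthogonal to $(\E Z_b^j)_b$ for $1\leqslant j\leqslant k$. By \eqref{eq:mom} the two halves still have the same first $k$ moments. By Theorem~\ref{thm:embed} their laws differ.

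\section{Conclusion and future prospects}

At bounded degree, one informative eigenvector determines the equitable quotient of the model, and does so at the parametric rate. Our results are asymptotic. The integer $N(R)$ comes from Hilbert's basis theorem and we have no explicit bound on it. We also have no quantitative lower bound on the constant in \eqref{eq:lip}. Both would be needed to assess Algorithm~\ref{alg} in practice.

The identification and stability statements concern only branching processes. They apply to any eigenvector with the same limit law, and the non-backtracking eigenvectors of undirected graphs are the natural next case. Models with a continuum of types need a new idea, because Borel's theorem fails for continuous mixtures of exponentials, as Gaussian location--scale mixtures show.

\appendix

\section{The functional equation}\label{app:func}

Appendices~\ref{app:func}--\ref{app:stab} study the limit objects, and this study does not need the eigenvalues to be simple. Appendix~\ref{app:conv} treats the random matrix and relies only on the present appendix.

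Let $f_1,\dots,f_k$ be eigenvectors of $M$, with repetitions allowed, whose eigenvalues satisfy $|\nu_i|^2>\rho$. For $t\in\C^k$ we write $\bnu t=(\nu_1t_1,\dots,\nu_kt_k)$.

\begin{lemma}\label{lem:func}
The limits $Z_{i,a}$ in \eqref{eq:Z} exist almost surely and have all exponential moments. There is an entire map $g:\C^k\to\C^r$ with $g(0)=0$ and $\partial_ig(0)=f_i$, such that
\begin{equation}\label{eq:funck}
\E\, e^{\sum_it_iZ_{i,a}}=e^{g_a(t)},\qquad g(\bnu t)=M\big(e^{g(t)}-1\big).
\end{equation}
\end{lemma}

\begin{proof}
We may enlarge the family so that it is closed under complex conjugation. By the exponential formula for Poisson sums, the Laplace transform of the martingales at depth $j$ is $e^{g^{(j)}}$, where
\[
g^{(0)}(t)=\sum_it_if_i,\qquad g^{(j+1)}(\bnu t)=M\big(e^{g^{(j)}(t)}-1\big).
\]
Let $\varphi$ be the Perron vector of $M$ with largest entry $1$, and set $\|h\|=\max_a|h_a|/\varphi_a$. Then $\|Mh\|\leqslant\rho\|h\|$ and $\|hh'\|\leqslant\|h\|\|h'\|$. Put $\beta=\min_i|\nu_i|$ and choose $L$ with $\|g^{(0)}(t)\|\leqslant L|t|$. Choose $K$ with $\rho(K+4L^2)\leqslant\beta^2K$, and then $\delta>0$ with $K\delta\leqslant L$ and $2L\delta\leqslant1$.

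Suppose that $\|g^{(j)}(t)-g^{(0)}(t)\|\leqslant K|t|^2$ for $|t|\leqslant\delta$. For such $t$ we have $\|g^{(j)}(t)\|\leqslant2L|t|\leqslant1$. Since $g^{(0)}(\bnu t)=Mg^{(0)}(t)$,
\[
\|g^{(j+1)}(\bnu t)-g^{(0)}(\bnu t)\|\leqslant\rho\big(K|t|^2+\|g^{(j)}(t)\|^2\big)\leqslant K|\bnu t|^2 .
\]
As $\beta>1$, the bound holds for all $j$ by induction. The recursion then bounds $g^{(j)}$ on every compact set, uniformly in $j$. So the martingales have uniformly bounded exponential moments, and they converge together with their Laplace transforms. By Montel's theorem $g^{(j)}$ converges locally uniformly to the logarithm of the limiting transform that vanishes at $0$.
\end{proof}

For nonempty $S\subset[k]$, let $\mu_S(a)=\E\prod_{i\in S}Z_{i,a}$, let $\kappa_S(a)$ be the joint cumulant, and let $\nu_S=\prod_{i\in S}\nu_i$. Differentiating \eqref{eq:funck} at $0$ gives
\begin{equation}\label{eq:mom}
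\mu_S=\sum_{\pi}\prod_{B\in\pi}\kappa_B,\qquad \kappa_{\{i\}}=f_i,\qquad \kappa_B=\nu_B^{-1}M\mu_B\quad(|B|\geqslant2),
\end{equation}
where $\pi$ runs over the partitions of $S$. This system has a unique solution. Indeed $|\nu_S|>\rho$ when $|S|\geqslant2$, so that
\begin{equation}\label{eq:cum}
\kappa_S=(\nu_SI-M)^{-1}M\sum_{\pi\neq\{S\}}\prod_{B\in\pi}\kappa_B .
\end{equation}

\section{Identification}\label{app:ident}

Identifiability of finite mixtures is a question of linear independence \citep{YS}. Here the independence comes from the following classical result \citep[see][Chapter VII]{Lang}.

\begin{theorem}[\citealp{Borel}]\label{thm:borel}
If $h_1,\dots,h_q$ are entire functions on $\C$ and no difference $h_i-h_j$ with $i\ne j$ is constant, then $e^{h_1},\dots,e^{h_q}$ are linearly independent over $\C$.
\end{theorem}

All our exponents vanish at $0$, so the hypothesis only asks that they be distinct. The result then extends to $\C^k$, by restriction to a line through $0$ on which they remain distinct. We use it in the following form, which we call \emph{matching exponents}: if two linear combinations of functions $e^h-1$ are equal, then every exponent $h\not\equiv0$ has the same total coefficient on both sides.

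\subsection{Proof of the equivalences in Theorem~\ref{thm:embed}}

We first show that no $g_a$ vanishes identically. If $g_a\equiv0$, then $\sum_bM_{ab}(e^{g_b}-1)=0$. The coefficients are nonnegative, so matching exponents gives $g_b\equiv0$ whenever $M_{ab}>0$. By irreducibility $g\equiv0$, which contradicts $\partial_1g(0)=f_1\neq0$.

Now partition $[r]$ according to the function $g_a$, and write $g_B$ for its value on a cell $B$. If $g_a=g_b$, then \eqref{eq:funck} gives
\[
\sum_BM_{aB}\,(e^{g_B}-1)=\sum_BM_{bB}\,(e^{g_B}-1),
\]
so $M_{aB}=M_{bB}$ for all $B$. Also $\mathbf f(a)=\nabla g_a(0)=\mathbf f(b)$. This partition is therefore equitable, and $\mathbf f$ is constant on its cells. Hence it refines $\mathcal P(M,\mathbf f)$. Since (i) implies $g_a=g_b$, we get (i)$\Rightarrow$(ii).

If each type in $\mathcal T_a$ is replaced by its cell in $\mathcal P(M,\mathbf f)$, we obtain the Poisson tree of $\bar M$ started from the cell of $a$. This gives (ii)$\Rightarrow$(iii). Finally, $\mathbf Z_a$ is a function of the tree decorated by $\mathbf f$, so (iii)$\Rightarrow$(i).

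We have shown that $g_a=g_b$ exactly when $a$ and $b$ share a cell of $\mathcal P(M,\mathbf f)$. By Theorem~\ref{thm:borel}, the Laplace transforms attached to the cells are linearly independent, and so are the laws. \qed

\medskip
For $k=1$ this also shows that $H_{\bar\theta}=H_\theta$ and that $\bar\theta$ is reduced. It is a marked model, because $\bar M$ is irreducible and its Perron vector lifts to that of $M$.

\subsection{Proof of part 2 of Theorem~\ref{thm:main}}

Equal quotients give equal histograms. For the converse we may assume that $\theta$ and $\theta'$ are reduced. We only use the equalities $m_k(\theta)=m_k(\theta')$ for all $k$, which read
\[
\sum_ap_ae^{g_a(t)}=\sum_ap'_ae^{g'_a(t)} .
\]
On each side the exponents are distinct and the coefficients are positive. By Theorem~\ref{thm:borel}, the two models have the same number of blocks, and after relabelling $p=p'$ and $g=g'$. Differentiating at $0$ gives $f=f'$.

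Let $\omega=\nu'/\nu$. We evaluate $g(\nu't)$ with each of the two functional equations:
\[
M\big(e^{g(\omega t)}-1\big)=M'\big(e^{g(t)}-1\big).
\]
Every column of $M$ has a positive entry. Matching exponents shows that every function $g_b(\omega\,\cdot)$ is one of the $g_c$. Hence the finite set of values of $f$ is stable under multiplication by $\omega$. It contains a nonzero value, so $\omega$ is a root of unity.

If $\omega=1$, matching exponents gives $M=M'$. If both eigenvalues are Perron eigenvalues, then $\omega>0$ and so $\omega=1$. \qed

\subsection{Proof of Corollary~\ref{cor:local}}

We compare the modified graph with the block model of connectivity $(1-\varepsilon)F+\varepsilon F^\top$. For each pair of nodes, the two laws of $(A_{xy},A_{yx})$ have the same marginals. Their four probabilities differ by $\pm\eta$, where $\eta=\varepsilon(1-\varepsilon)(Q_{xy}-Q_{yx})^2$, and for large $n$ all four are at least $\eta$ in the block model. The $\chi^2$-divergence is thus at most $4\eta=O(n^{-2})$ for each pair, and it is bounded for the whole graph. Consequently, Theorem~\ref{thm:embed} applies to the modified graph, with $M_\varepsilon=(1-\varepsilon)M+\varepsilon M^-$. For small $\varepsilon$ the Perron eigenvalue of $M_\varepsilon$ exceeds $1$, so it is informative.

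A partition that is equitable for two of the matrices $M_\varepsilon$ is equitable for both $M$ and $M^-$. There are finitely many partitions. So, for small $\varepsilon>0$, every partition that is equitable for $M_\varepsilon$ is equitable for $M$ and $M^-$.

If the Perron vector has the same limit law on $a$ and $b$, these blocks share a cell of such a partition. The local limit of the original graph is the Poisson tree with means $M$ for outgoing edges and $M^-$ for incoming edges. Without its types, it therefore has the same law from $a$ and from $b$. \qed

\section{Stability}\label{app:stab}

\subsection{Finitely many moments suffice}

By \eqref{eq:cum}, the Taylor coefficients of $g$ and the moments $m_k$ are rational functions of $\theta=(p,M,\nu,f)$. Their denominators are products of factors $\det(\nu^jI-M)$ with $j\geqslant2$, which do not vanish at marked models. We write $dm_k(\theta)\dot\theta$ for the derivative of $m_k$ in a complex direction $\dot\theta$. The next argument follows \citet{BS}.

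\begin{lemma}\label{lem:finite}
There is $N=N(R)$ such that, for marked models with at most $R$ blocks, each of the relations
\[
m_k(\theta)=m_k(\theta'),\qquad\qquad dm_k(\theta)\dot\theta=0
\]
holds for all $k$ as soon as it holds for $0\leqslant k\leqslant N$.
\end{lemma}

\begin{proof}
Fix the numbers of blocks and clear denominators. Each family of relations becomes a sequence of polynomial equations, in $(\theta,\theta')$ or in $(\theta,\dot\theta)$. By Hilbert's basis theorem, finitely many of these polynomials generate the same ideal as the whole sequence.
\end{proof}

Our proof of part 2 used only the moments $m_k$, so the first claim of part 3 follows.

\subsection{The tower of exponentials}

We need the following consequence of the power series version of Schanuel's conjecture.

\begin{theorem}[\citealp{Ax}]\label{thm:ax}
If $y_1,\dots,y_q\in t\,\C[[t]]$ are linearly independent over $\mathbb Q$, then the field $\C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least $q$ over $\C$.
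\end{theorem}

Let $\theta$ be reduced, with $r$ blocks. For a formal series $y$ we write $y^{[j]}(t)=y(\nu^jt)$. Set $h(t)=t\,\frac{dg}{dt}(t)$. Equation \eqref{eq:func} and its derivative read
\begin{equation}\label{eq:shift}
g^{[1]}=M(e^g-1),\qquad h^{[1]}=M(he^g).
\end{equation}

\begin{lemma}\label{lem:levels}
Let $V_j$ be the $\mathbb Q$-span of $g_1^{[j]},\dots,g_r^{[j]}$. The sum $V_1+V_2+\cdots$ is direct.
\end{lemma}

\begin{proof}
By \eqref{eq:shift}, $V_{j+1}$ lies in the complex span of the functions $e^{g_b^{[j]}}-1$ with $b\in[r]$. By Theorem~\ref{thm:borel}, it is enough to show that the nonzero functions $g_b^{[j]}$, for $b\in[r]$ and $j\geqslant0$, are pairwise distinct. For a fixed $j$ this holds because $\theta$ is reduced.

Any other coincidence gives $g_b^{[j]}=g_c$ for some $b,c$ and some $j\geqslant1$. Replacing $t$ by $\nu t$, we get
\[
\sum_{b'}M_{bb'}\big(e^{g_{b'}^{[j]}}-1\big)=\sum_{c'}M_{cc'}\big(e^{g_{c'}}-1\big).
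\]
So $g_{b'}^{[j]}\in\{g_1,\dots,g_r\}$ whenever $M_{bb'}>0$, and then for all $b'$ by irreducibility. The values of $f$ are thus stable under multiplication by $\nu^j$. This is impossible, since $|\nu|>1$ and $f\ne0$.
\end{proof}

\begin{lemma}\label{lem:tower}
Let $\dot M\in\C^{r\times r}$, $\dot\nu\in\C$ and $\dot g\in(t\,\C[[t]])^r$ satisfy the linearized equation
\begin{equation}\label{eq:lin}
\dot g^{[1]}+\frac{\dot\nu}{\nu}\,h^{[1]}=\dot M(e^g-1)+M(\dot g\,e^g).
\end{equation}
Then $1,e^{g_1},\dots,e^{g_r}$ are linearly independent over the subfield $K_0$ of $\C((t))$ generated over $\C$ by the entries of $g$, $h$ and $\dot g$.
\end{lemma}

\begin{proof}
Let $K_{j+1}$ be generated over $K_j$ by the entries of $e^{g^{[j]}}$. By \eqref{eq:shift}, \eqref{eq:lin} and induction, $K_j$ contains the entries of $g^{[j]}$, $h^{[j]}$ and $\dot g^{[j]}$. Hence the automorphism $y\mapsto y^{[j]}$ of $\C((t))$ maps $K_0$ into $K_j$.

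The spaces $V_j$ have a common dimension $d\geqslant1$. For $1\leqslant j\leqslant L$, choose a basis of $V_j$ among the $g_a^{[j]}$. These $dL$ series are linearly independent over $\mathbb Q$ by Lemma~\ref{lem:levels}. They lie in $K_{L+1}$, and so do their exponentials. Theorem~\ref{thm:ax} gives
\begin{equation}\label{eq:axlower}
\trdeg_\C K_{L+1}\geqslant dL .
\end{equation}

Suppose that $c_0+\sum_ac_ae^{g_a}=0$, with coefficients in $K_0$ that are not all zero. Then, for every $j\geqslant0$,
\begin{equation}\label{eq:rel}
c_0^{[j]}+\sum_ac_a^{[j]}e^{g_a^{[j]}}=0,
\end{equation}
with coefficients in $K_j$ that are not all zero. Let $y_1,\dots,y_d$ be a $\mathbb Z$-basis of the additive group generated by the $g_a^{[j]}$, so that $K_{j+1}=K_j(e^{y_1},\dots,e^{y_d})$. The series $0,g_1^{[j]},\dots,g_r^{[j]}$ are distinct, so their exponentials are distinct Laurent monomials in the $e^{y_i}$. Thus \eqref{eq:rel} is a nontrivial algebraic relation between the $e^{y_i}$ over $K_j$, and $\trdeg_{K_j}K_{j+1}\leqslant d-1$. Summing over $j$,
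\[
\trdeg_\C K_{L+1}\leqslant3r+(d-1)(L+1).
\]
For large $L$ this contradicts \eqref{eq:axlower}.
\end{proof}

\subsection{Proof of \texorpdfstring{\eqref{eq:lip}}{the stability bound}}

If \eqref{eq:lip} fails, there are marked models $\theta_j\to\theta$, different from $\theta$, with $|\bm(\theta_j)-\bm(\theta)|=o(|\theta_j-\theta|)$. Along a subsequence, $(\theta_j-\theta)/|\theta_j-\theta|$ tends to a unit vector $\dot\theta=(\dot p,\dot M,\dot\nu,\dot f)$.

The corresponding difference quotients of $g$ converge coefficientwise to a formal series $\dot g=\dot ft+\cdots$. Each $\theta_j$ satisfies \eqref{eq:func}, so $\dot g$ satisfies \eqref{eq:lin}. We also have $dm_k(\theta)\dot\theta=0$ for $0\leqslant k\leqslant N$, and hence for all $k$ by Lemma~\ref{lem:finite}. In terms of series,
\[
\sum_a(\dot p_a+p_a\dot g_a)\,e^{g_a}=0 .
\]
By Lemma~\ref{lem:tower}, $\dot p_a+p_a\dot g_a=0$ for all $a$. The constant term gives $\dot p=0$. Then $\dot g=0$, and so $\dot f=0$.

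Using \eqref{eq:shift}, row $a$ of \eqref{eq:lin} now becomes
\[
\sum_b\Big(\frac{\dot\nu}{\nu}M_{ab}h_b-\dot M_{ab}\Big)e^{g_b}+\sum_b\dot M_{ab}=0 .
\]
By Lemma~\ref{lem:tower} again, $\dot\nu M_{ab}h_b=\nu\dot M_{ab}$ for all $a,b$. The constant term gives $\dot M=0$. Since $M\ne0$ and no $h_b$ vanishes identically, $\dot\nu=0$. So $\dot\theta=0$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:est}}

Multiplying the data by a number $\omega$ of modulus $1$ multiplies the component $f$ of the minimizers by $\omega$. It leaves the outputs unchanged. We may therefore assume that the data are sampled from the vector $u$ in part 1 of Theorem~\ref{thm:main}, and that $f$ is scaled as it is there.

Given the graph, a sample moment of order $k$ has variance at most $(n'n)^{-1}\sum_x|u(x)|^{2k}=\OP(1/n')$. Hence the rescaling factor is $1+\OP((n')^{-1/2})$, and the objective function at $\bar\theta$ is $\OP((n')^{-1/2})$.

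Let $j_0$ be the first index with $\bar\theta\in\mathcal K_{j_0}$. By parts 2 and 3 of Theorem~\ref{thm:main}, the only elements of the sets $\mathcal K_j$ with the same $(\bm,\nu)$ as $\bar\theta$ are its relabellings. By compactness, for $j<j_0$ the minimum over $\mathcal K_j$ stays bounded away from $0$ in probability. So the algorithm selects $j_0$ with probability tending to $1$. In that case
\[
|\bm(\hat\theta)-\bm(\bar\theta)|+|\hat\nu-\nu|=\OP\big((n')^{-1/2}\big).
\]
Compactness of $\mathcal K_{j_0}$ shows that $\hat\theta\to\bar\theta$ in probability, up to relabelling. Then \eqref{eq:lip} gives the rate. In the Perron case neither identification nor \eqref{eq:lip} needs the eigenvalue, so the same proof applies without $\lambda$.

For the scores, consider the matrix with entries $\E_{\bar\theta}Z_C^k$, where the rows are indexed by the cells $C$ and the columns by $0\leqslant k\leqslant N$. A linear relation between its rows extends to all $k$, by Lemma~\ref{lem:finite} with $\dot\theta=(\dot p,0,0,0)$. It is then trivial by Theorem~\ref{thm:borel}. The matrix thus has full row rank, and its pseudo-inverse is smooth near $\bar\theta$. So the coefficients of $P_B$ are within $\OP(n^{-1/2})$ of those computed from $\bar\theta$. Both claims on $s_B$ now follow from the convergence of moments in Theorem~\ref{thm:embed}. \qed

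\section{Convergence of the eigenvectors}\label{app:conv}

We prove the convergence statement of Theorem~\ref{thm:embed} and part 1 of Theorem~\ref{thm:main}. The idea is to write the entries of the eigenvector as ratios of determinants. Cycles contribute the same factor to the numerators and to the denominator, and only trees remain.

\subsection{Cofactor expansion}

Let $X=A-Q$, and let $\Sigma$ be the $n\times r$ membership matrix, so that $Q=\Sigma F\Sigma^\top/n$. Fix $\zeta<\rho^{-1/2}<1$ with $\zeta>1/|\nu|$ for every informative $\nu$. The estimates below hold for every such $\zeta$, so we are free to enlarge it slightly.

We have $(Q^j)_{xy}=(M_{(n)}^{j-1}F)_{\sigma(x)\sigma(y)}/n$, where $M_{(n)}=F\diag(n_a/n)\to M$. For large $n$ it follows that
\begin{equation}\label{eq:chain}
\sum_{j\geqslant1}\zeta^{2j}(Q^j)_{xy}\leqslant\frac Cn\qquad\text{for all }x,y .
\end{equation}
For $f\in\C^r$, define
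\[
D(z)=\det(I-zX),\qquad w(z,f)=\adj(I-zX)\,\Sigma f .
\]

A \emph{configuration} is a family of vertex-disjoint directed cycles, where loops count as cycles. A \emph{configuration rooted at $x$} also contains a self-avoiding directed path that starts at $x$ and avoids the cycles. This path may have length zero. The weight of a configuration is $(-1)^{\#\text{cycles}}\prod_e(zX_e)$, where $e$ runs over its edges. In the rooted case it is multiplied by $f(\sigma(y))$, where $y$ is the free end of the path.

By the Leibniz formula, $D(z)$ is the total weight of the configurations, and $w_x(z,f)$ is the total weight of those rooted at $x$. Replacing $X$ by $X^\top$ leaves $D$ unchanged. It turns $w$ into a vector $w^-$, for which the path is directed towards $x$.

Within each of these sums, distinct configurations have distinct edge sets, so their weights are orthogonal in $L^2$. By \eqref{eq:chain}, the sum of $\prod_e\zeta^2Q_e$ over the configurations is at most $(1+C)\exp(\sum_j\zeta^{2j}\tr Q^j)$, which is bounded. The coefficient of $z^j$ therefore has $L^2$ norm at most $C\zeta^{-j}$.

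Let $\ell=\lceil\log^2n\rceil$, and let $\tilde D,\tilde w,\tilde w^-$ be the sums restricted to configurations with at most $\ell$ edges. Using the coefficient bound with a slightly larger $\zeta$, we get
\begin{equation}\label{eq:trunc}
\E\sup_{|z|\leqslant\zeta}|w_x|^2\leqslant C,\qquad \E\sup_{|z|\leqslant\zeta}|w_x-\tilde w_x|^2\leqslant Ce^{-c\ell},
\end{equation}
and likewise for $w^-$ and $D$.

\subsection{The determinant does not vanish}

This step follows \citet{BCG} and \citet{Coste}.

\begin{lemma}\label{lem:det}
We have $\sup_{|z|\leqslant\zeta}|D(z)|^{-1}=\OP(1)$.
\end{lemma}

\begin{proof}
Fix $j$ and expand $\tr X^j$ over closed walks. We use $\E|X_e|\leqslant2Q_e$, and $\E|X_e|^q\leqslant Q_e$ for $q\geqslant2$. There are three kinds of walks.
\begin{itemize}
\item A walk whose edge set is not a cycle has more distinct edges than vertices. These walks contribute $O(1/n)$ in $L^1$.
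\item The walks that go once around a cycle contribute at most $(j\tr Q^j)^{1/2}$ in $L^2$, by orthogonality.
\item The walks that go several times around a cycle of length $l\leqslant j/2$ contribute at most $\tr Q^l$ in $L^1$.
\end{itemize}
Since $\tr Q^l\to\tr M^l\leqslant r\rho^l$, we obtain $\limsup_n\E|\tr X^j|\leqslant2jr\rho^{j/2}$.

By \eqref{eq:trunc} and Montel's theorem, $D$ is tight as a random analytic function on $\{|z|<\rho^{-1/2}\}$. Let $D_\infty$ be a subsequential limit in law. Near $0$, write $D_\infty(z)=\exp(-\sum_j\tau_jz^j/j)$. By Newton's identities, $\tau_j$ is the limit in law of $\tr X^j$. Fatou's lemma gives $\E|\tau_j|\leqslant2jr\rho^{j/2}$. The series thus converges almost surely on the whole disc, and $D_\infty$ has no zero there. This holds for every subsequential limit, which proves the lemma.
\end{proof}

\subsection{Decoupling the trees from the cycles}

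Fix $k$, vectors $f_1,\dots,f_k\in\C^r$, and two nodes $x\neq y$, called the roots. For $i\in[k]$ let $|z_i|\leqslant\zeta$, and let $Y_i$ be one of
\[
\tilde D(z_i),\qquad \tilde w_x(z_i,f_i),\qquad \tilde w^-_x(z_i,f_i),\qquad \tilde w_y(z_i,f_i),\qquad \tilde w^-_y(z_i,f_i).
\]
For $S\subset[k]$ put $z_S=\prod_{i\in S}z_i$. An edge $e$ that carries the index set $S$ is given the weight $z_S\,\E X_e^{|S|}$.

A \emph{tree at $x$} is a choice of one path for each factor rooted at $x$, such that the union of the paths is a tree in which every edge is used at least twice. Its weight is the product of its edge weights and of the values of the $f_i$ at the free ends. Let $T_x$ be the total weight of the trees at $x$. It equals $1$ if no factor is rooted at $x$.

A \emph{cycle system} is a family of vertex-disjoint cycles, each of which carries one index set $S$ with $|S|\geqslant2$. Its weight is the product of its edge weights and of one sign $(-1)^{|S|}$ for each cycle. Let $\mathcal C$ be the total weight of the cycle systems. It depends on the $z_i$, but not on which factors are rooted.

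\begin{lemma}\label{lem:decouple}
Uniformly in $x\neq y$ and in the $z_i$, the quantities $T_x$, $T_y$ and $\mathcal C$ are bounded, and
\[
\E\prod_{i=1}^kY_i=\mathcal C\,T_xT_y+O(1/n).
\]
\end{lemma}

\begin{proof}
A choice of one configuration for each factor is encoded by a \emph{diagram}: the union of their edge sets, where each edge carries the set of indices that use it. The expectation vanishes unless every edge carries at least two indices. In that case it is bounded by $C\prod_e\zeta^2Q_e$.

\emph{Structure of a diagram.} Call a vertex \emph{special} if it is a root, a free end of a path, or a vertex of the diagram whose in-degree and out-degree are not both $1$. At a vertex that is neither a root nor a free end, every index that enters also leaves. If such a vertex is special, its total degree is therefore at least $3$. If it is not special, its two edges carry the same index set.

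The diagram thus consists of directed \emph{chains} between special vertices, and of isolated cycles. The index set is constant along each of them. Let $b$ be the number of chains, let $v$ be the number of special vertices other than $x$ and $y$, and put $\chi=b-v$. Counting degrees gives $2b\geqslant3(v-k)$, that is,
\[
v\leqslant2\chi+3k,\qquad b\leqslant3\chi+3k .
\]
Consider the multigraph formed by the special vertices and the chains. A component without a root contains no path. Its degrees are then at least $3$, so it has more edges than vertices. A component with $j\geqslant1$ roots and $v'$ other vertices has at least $v'+j-1$ edges. Hence $\chi\geqslant0$. Equality holds exactly when the diagram is the disjoint union of a tree at $x$, a tree at $y$ and a cycle system.

\emph{Counting.} Given $v$ and $\chi$, there are at most $n^v$ choices for the special vertices. There are at most $(v+2)^{2b}2^{kb}$ choices for the ends and the index sets of the chains. By \eqref{eq:chain}, summing over the chains costs $(C/n)^b$, and summing over the isolated cycles costs at most $\exp(2^k\sum_j\zeta^{2j}\tr Q^j)\leqslant C$. The diagrams with a given $\chi$ therefore have total absolute weight at most
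\[
\big(C(\chi+1)\big)^{C(\chi+1)}\,n^{-\chi}.
\]
The truncation gives $\chi\leqslant k\ell$. The term $\chi=1$ is $O(1/n)$, and each term with $\chi\geqslant2$ is at most $((\log n)^C/n)^\chi$. So the diagrams with $\chi\geqslant1$ contribute $O(1/n)$.

\emph{The diagrams with $\chi=0$.} The same count applies to trees and to cycle systems separately, without any truncation. Applied with a slightly larger $\zeta$, it gives for each of the three families
\begin{equation}\label{eq:expmom}
\sum|\text{weight}|\;e^{c\,\#\text{edges}}\leqslant C .
\end{equation}
In particular $T_x$, $T_y$ and $\mathcal C$ are bounded, and removing the truncation costs $O(e^{-c\ell})$.

It remains to remove the constraint that the three parts are disjoint. The weights in each family are invariant under the permutations of $[n]$ that preserve $\sigma$ and fix the root, if there is one. Every block has at least $cn$ nodes. By \eqref{eq:expmom}, the members of a family that contain a prescribed vertex, other than their root, thus have total absolute weight $O(1/n)$. We sum this bound over the vertices of another part, and use \eqref{eq:expmom} again. The intersecting triples have total absolute weight $O(1/n)$, which finishes the proof.
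\end{proof}

\begin{lemma}\label{lem:tree}
If exactly one factor $i$ is rooted at $x$, then $T_x=f_i(\sigma(x))$. Suppose now that every factor rooted at $x$ has $z_i=1/\nu_i$, where $(\nu_i,f_i)$ is an eigenpair of $M$ for the factors $\tilde w$, and of $M^-$ for the factors $\tilde w^-$. Let $S$ and $S^-$ be these two sets of factors. Then
\[
T_x=\mu_S(\sigma(x))\,\mu^-_{S^-}(\sigma(x))+O(n^{-1/2}),
\]
where $\mu^-$ denotes the moments for the reversed model and empty moments equal $1$.
\end{lemma}

\begin{proof}
A single path cannot use an edge twice, which gives the first claim.

For the second, group the trees according to their shape, their index sets and the types of their vertices. Such a decorated shape has no nontrivial automorphism fixing the root, because sibling edges carry disjoint nonempty index sets. We have $\E X_e^q=Q_e(1+O(1/n))$ for $2\leqslant q\leqslant k$, and $n_a=np_a+O(\sqrt n)$. We sum over the embeddings in $[n]$ of a shape with $s$ edges. An edge from a parent of type $a$ to a child of type $b$, with index set $B$, then receives the weight $z_BM_{ab}$. If it is directed towards the root, it receives $z_BM^-_{ab}$. The relative error is at most $Cs^2n^{-1/2}e^{Cs/\sqrt n}$. The new weights also satisfy \eqref{eq:expmom}, since a shape has boundedly many chains and $\zeta^2\rho<1$. So the total error is $O(n^{-1/2})$.

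In a tree, the paths directed away from the root and those directed towards it meet only at the root. The sum over shapes therefore factors as $t_S(\sigma(x))\,t^-_{S^-}(\sigma(x))$. At the root, each index of $S$ either stops, or continues to a child within a group of at least two indices. This gives
\[
t_S=\sum_{\pi}\ \prod_{\{i\}\in\pi}f_i\prod_{B\in\pi,\ |B|\geqslant2}z_B\,Mt_B ,
\]
which is the system \eqref{eq:mom}. By uniqueness $t_S=\mu_S$, and in the same way $t^-_{S^-}=\mu^-_{S^-}$.
\end{proof}

\subsection{From cofactors to eigenvectors}

\paragraph{Empirical moments of the resolvent.}
Consider a product $W_x=\prod_i\tilde w_x(z_i,f_i)$, in which some factors may be $\tilde w^-_x$. Let $T_x$ be its tree sum, and put
\[
\xi_x=W_x-T_x\prod_i\tilde D(z_i).
\]
Conjugation simply replaces $(z_i,f_i)$ by $(\bar z_i,\bar f_i)$. For $x\neq y$, Lemma~\ref{lem:decouple} applies to the four terms of $\E\,\xi_x\bar\xi_y$. They have the same main term $\mathcal C\,T_x\overline{T_y}$, with signs $+,-,-,+$. So $\E\,\xi_x\bar\xi_y=O(1/n)$. The lemma also gives $\E|\xi_x|^2=O(1)$. Hence, uniformly in the $z_i$,
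\begin{equation}\label{eq:var}
\E\Big|\frac1{n_a}\sum_{\sigma(x)=a}\xi_x\Big|^2=O(1/n).
\end{equation}

By \eqref{eq:trunc}, $\max_x\sup_z|w_x|=\OP(\sqrt n)$, and the truncation errors are smaller in probability than any power of $n$. We may therefore remove the tildes in the average in \eqref{eq:var}. By Lemma~\ref{lem:det}, we may then divide by $\prod_iD(z_i)$. Write
\[
v(z,f)=(I-zX)^{-1}\Sigma f=w(z,f)/D(z),
\]
and define $v^-$ in the same way from $X^\top$. For eigenpairs as in Lemma~\ref{lem:tree}, we obtain
\begin{equation}\label{eq:vmom}
\frac1{n_a}\sum_{\sigma(x)=a}\ \prod_{i\in S}v_x(1/\nu_i,f_i)\prod_{i\in S^-}v^-_x(1/\nu_i,f_i)=\mu_S(a)\,\mu^-_{S^-}(a)+\OP(n^{-1/2}).
\end{equation}
Repetitions and conjugates are allowed, so this covers all mixed moments.

\paragraph{The eigenvalue.}
With a single factor, $T_x=f(\sigma(x))$ does not depend on $z$, and $\xi_x$ is a polynomial in $z$. Cauchy's formula on a slightly larger circle turns \eqref{eq:var} into a bound on the supremum over $|z|\leqslant\zeta$. Letting $f$ run over a basis of $\C^r$, we get
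\[
M_n(z):=\frac1nF\Sigma^\top(I-zX)^{-1}\Sigma=M+\OP(n^{-1/2})\qquad\text{uniformly for }|z|\leqslant\zeta .
\]
Sylvester's identity gives
\[
\det(I-zA)=D(z)\det\big(I-zM_n(z)\big).
\]
The polynomial $\det(I-zM)$ has a simple zero at $1/\nu$. By Lemma~\ref{lem:det} and Rouch\'e's theorem, with probability tending to $1$, the function $\det(I-zA)$ has exactly one zero $z_n$ near $1/\nu$, and $z_n=1/\nu+\OP(n^{-1/2})$. We set $\lambda=1/z_n$. In the same way, all its zeros in $|z|\leqslant\zeta$ are close to zeros of $\det(I-zM)$. In particular, $\lambda$ is the Perron eigenvalue of $A$ when $\nu=\rho$.

\paragraph{The eigenvector.}
The singular matrix $I-z_nM_n(z_n)$ is within $\OP(n^{-1/2})$ of $I-M/\nu$, whose kernel is spanned by $f$. It therefore has a null vector $f_n=f+\OP(n^{-1/2})$. The vector $u=v(z_n,f_n)$ is nonzero, and
\[
(I-z_nA)u=\Sigma\big(f_n-z_nM_n(z_n)f_n\big)=0 .
\]
By \eqref{eq:trunc} and Lemma~\ref{lem:det}, the matrix $(I-zX)^{-1}\Sigma$ has norm $\OP(\sqrt n)$, uniformly for $|z|\leqslant\zeta$. By Cauchy's formula, so does its derivative near $1/\nu$. It follows that
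\begin{equation}\label{eq:uv}
|u-v(1/\nu,f)|=\OP(1).
\end{equation}
Left eigenvectors are obtained in the same way from $X^\top$.

We now replace the factors in \eqref{eq:vmom} by the true eigenvectors, one at a time. By \eqref{eq:vmom} and \eqref{eq:uv}, all empirical absolute moments of both kinds of vectors are $\OP(1)$. At each step, the entrywise product of the other factors thus has Euclidean norm $\OP(\sqrt n)$. By the Cauchy--Schwarz inequality and \eqref{eq:uv}, each replacement changes the left side of \eqref{eq:vmom} by $\OP(n^{-1/2})$.

This proves the convergence of moments in Theorem~\ref{thm:embed}. The limit laws have exponential moments by Lemma~\ref{lem:func}, so they are determined by their moments, and weak convergence in probability follows. Finally, with the scaling of $f$ in Theorem~\ref{thm:main}, we have $|u|^2/n=1+\OP(n^{-1/2})$. Normalizing $u$ and averaging over the blocks gives part 1 of Theorem~\ref{thm:main}. \qed

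\end{document}
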